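# Instance-Optimal Tradeoffs for Private Majority Ensembling

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider releasing the majority of $K$ binary $(\epsilon,\Delta)$-differentially private mechanisms at privacy cost $m\epsilon$. Jiang, Zhang and Joshi (2024) proved that, for i.i.d. mechanisms and pure privacy, one may release the majority of $2m-1$ subsampled votes, a factor-2 gain over composition. We give a closed-form rule that is at least as likely to return the majority on every vote count. It is $(m\epsilon,1-(1-\Delta)^m)$-private for arbitrary independent mechanisms.

When each vote is wrong with probability $(1-\eta)/2$, our rule is wrong with probability at most $\frac12(1-\eta)^m e^{O(m^2/K)}$. The gain over composition thereby grows from $2$ to at least $2/\eta$, asymptotically. We also prove a lower bound for every rule and every $\eta$. Among rules that are private for all $\epsilon$, ours has exactly the best competitive ratio against this bound, for every $K$ and integer $m$. A modified rule meets the bound up to an absolute constant. For pure privacy with $m\epsilon\le1$, this determines the optimal probability of a wrong label on every i.i.d. instance, up to a constant factor.

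## 1 Introduction

Differential privacy (DP) limits how much one record can affect the output of an algorithm (Dwork et al., 2006). In private prediction, the output is often a single label obtained by a vote among several models (Papernot et al., 2017; Dwork and Feldman, 2018). If the models are already private, their vote should cost much less than publishing all their answers. Jiang et al. (2024) formalized this as follows.

**Problem 1.1 (Private Majority Ensembling).** Let $K=2n-1$, and let $M_1,\dots,M_K$ be $(\epsilon,\Delta)$-DP mechanisms with values in $\{0,1\}$. On a dataset $\mathcal D$ we observe independent votes $S_i\sim M_i(\mathcal D)$. Given an allowance $m\ge1$, release an $(m\epsilon,\delta)$-DP bit that approximates the majority of the votes as well as possible.

Simple composition permits the majority of $m$ randomly chosen votes. The main theorem of Jiang et al. raises this to $2m-1$ votes when the mechanisms are i.i.d. and $\Delta=\delta=0$. Outside that setting they compute a rule numerically, for a chosen prior, from a linear program with $O(K^3)$ or $O(K^7)$ constraints.

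On i.i.d. votes, a subsample of size $2m-1$ gains nothing from a large ensemble. How much more can be obtained from all $K$ votes, and can one explicit rule be nearly best at every level of agreement?

### 1.1 Our Contributions

**A Closed-Form Rule for General Mechanisms.** If the minority has $l$ votes, our rule returns the minority label with probability
$$\binom lm\Big/\left[\binom nm+\binom{n-1}m\right].$$
Its privacy needs neither identical mechanisms nor $\Delta=0$, and it extends to real $m$. It strictly improves on the rule of Jiang et al. whenever $2\le m\le n-1$, and its amplification factor is unbounded (Theorem 4.1).

**Exact Optimality of Its Competitive Ratio.** We give an explicit lower bound $H(p)$ on the probability of a wrong label when each vote is wrong with probability $p$ (Theorem 5.1). Our rule is within a factor $\rho$ of $H$ for all $p$ at once, and $\rho\to1$ when $m=o(\sqrt K)$. No rule with the same privacy guarantee has a smaller factor (Theorem 5.2).

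**The Optimal Tradeoff for All Parameters.** For $m\gg\sqrt K$, the factor $\rho$ can be of order $m/\sqrt K$. A second explicit rule, private for pure-DP mechanisms with $\epsilon\le1$, reduces it to an absolute constant (Theorem 5.3).

## 2 Background

### 2.1 Related Work

**Private Majority.** We work in the Data-dependent Randomized Response Majority (DaRRM) framework of Jiang et al. (2024). One of our proofs uses their reduction of the privacy constraints to corners of the feasible region. Their linear program finds the best rule for a single averaged objective, whereas our bounds hold at each $p$ and are explicit in $K$ and $m$. Our value of $\delta$ is that of $m$-fold composition (Kairouz et al., 2015), which Jiang et al. also use in their simulations.

**Private Selection and Testing.** Liu and Talwar (2019) showed that repeated runs of a private mechanism can be aggregated at a cost independent of their number; see also Papernot and Steinke (2022). Random deletion, or thinning, underlies the privacy proofs of Cohen et al. (2023) and Chaturvedi et al. (2026). We use a form of it too.

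Chaturvedi et al. are closest to our work. They test a stream of mechanisms against arbitrary thresholds, running each a random number of times. With failure probability $\beta$, the ratio between their acceptance and rejection thresholds scales as $\beta^{-c/m}$ with $c\ge3+2\sqrt2$, against a lower bound with $c=2$. For one test between $p$ and $1-p$, their lower bound reads $\beta\ge\frac12(2pe^{-\epsilon})^m$. This is essentially the term $u=\frac12$ of our Theorem 5.1.

Error exponentially small in $m\eta$ is thus implicit in this literature, for many runs of one mechanism. For a single majority query, we obtain the exact exponent and the dependence on the fixed number $K$ of votes, and we allow the mechanisms to differ.

**Universal and Instance Optimality.** Making the constraints tight as one moves away from a decision boundary is the idea behind the geometric mechanism (Ghosh et al., 2012) and the binary mechanisms of D'Oliveira et al. (2021). We apply it to a different constraint, since here one record affects every vote. Comparing the error on one instance with a competitor's error on an adjacent instance follows Asi and Duchi (2020) and Dong and Yi (2022).

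### 2.2 Preliminaries

**Definition 2.1 (Differential Privacy).** A mechanism $M$ is $(\epsilon,\delta)$-DP if $\Pr[M(\mathcal D)\in T]\le e^\epsilon\Pr[M(\mathcal D')\in T]+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all events $T$. We write $\epsilon$-DP when $\delta=0$.

A *rule* is a randomized map $\mathcal A:\{0,1\}^K\to\{0,1\}$ applied to the votes. It does not depend on the mechanisms.

**Definition 2.2 (Risk and Error).** On i.i.d. Bernoulli$(p)$ votes, let $F_{\mathcal A}(p)$ be the probability that $\mathcal A$ outputs 1. For the exact majority this probability is $G(p)=\Pr[\mathrm{Bin}(K,p)\ge n]$. For $p\le\frac12$, the *risk* is
$$R_{\mathcal A}(p)=\tfrac12\big(F_{\mathcal A}(p)+1-F_{\mathcal A}(1-p)\big).$$
The *error*, as defined by Jiang et al., is $\mathcal E_{\mathcal A}(p)=|F_{\mathcal A}(p)-G(p)|$.

The risk is the probability of a wrong label when the true label is uniform and each vote is wrong with probability $p$.

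**Notation.** We write $p_i=\Pr[M_i(\mathcal D)=1]$ and $p_i'=\Pr[M_i(\mathcal D')=1]$, and collect these in vectors $\mathbf p,\mathbf p'$. The vote count is $L=\sum_iS_i$. The *margin* of $p\le\frac12$ is $\eta=1-2p$. Finally, $x_+=\max(x,0)$.

## 3 Private Majority Algorithms

DaRRM takes a noise function $\gamma:\{0,\dots,K\}\to[0,1]$ with $\gamma(l)=\gamma(K-l)$. It returns the majority with probability $\gamma(L)$ and a fair coin otherwise. Equivalently, it outputs 1 with probability $q(L)$, where the *response function* $q$ is given by
$$q(l)=\tfrac12(1-\gamma(l))\quad(l<n),\qquad q(l)+q(K-l)=1.$$
We index $F$, $R$ and $\mathcal E$ by $\gamma$. Pairing $l$ with $K-l$ gives, for $p\le\frac12$,
$$\mathcal E_\gamma(p)=R_\gamma(p)-G(p)=\sum_{l<n}q(l)w_l(p),\tag{1}$$
where $w_l(p)=\binom Kl\big[p^l(1-p)^{K-l}-p^{K-l}(1-p)^l\big]\ge0$. So a pointwise larger $\gamma$ has smaller risk and error. It is also less likely to contradict the majority on any instance, i.i.d. or not.

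**Double Subsampling.** For an integer $1\le m\le n$, let $\gamma_{DSub}$ describe the majority of $2m-1$ votes sampled without replacement. Theorem 4.1 of Jiang et al. states that this rule is $m\epsilon$-DP for i.i.d. $\epsilon$-DP mechanisms.

**A Local Privacy Condition.** We derive privacy from one inequality per vote count.

**Definition 3.1 (Stability).** For real $m\ge1$, a noise function is *$m$-stable* if its response function is nondecreasing and
$$l\,\big(q(l)-q(l-1)\big)\le m\,q(l)\qquad(1\le l\le K).\tag{2}$$

**Lemma 3.2 (Stability Implies Privacy).** If $\gamma$ is $m$-stable, then $\mathrm{DaRRM}_\gamma$ is $(m\epsilon,1-(1-\Delta)^m)$-DP for all $\epsilon\ge0$, all $\Delta\in[0,1)$ and all independent $(\epsilon,\Delta)$-DP mechanisms.

**Lemma 3.3.** The function $\gamma_{DSub}$ is $m$-stable. If $2\le m\le n-1$, it satisfies (2) strictly at $l=n$.

Both lemmas are proved in Appendix A. Together they remove the i.i.d. and pure-privacy assumptions from the theorem of Jiang et al. The strict inequality also shows that double subsampling can be improved.

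## 4 Provable Privacy Amplification Beyond a Factor of 2

**Theorem 4.1 (Closed-Form Amplification).** For real $1\le m\le n$, define
$$\gamma^*(l)=\gamma^*(K-l)=1-\frac{2n}{2n-m}\prod_{j=l+1}^n\Big(1-\frac mj\Big)_+\qquad(0\le l<n).$$
For integer $m$ this equals $1-2\binom lm\big/\big[\binom nm+\binom{n-1}m\big]$.

**(a)** $\mathrm{DaRRM}_{\gamma^*}$ is $(m\epsilon,1-(1-\Delta)^m)$-DP for all $\epsilon\ge0$, all $\Delta\in[0,1)$ and all independent $(\epsilon,\Delta)$-DP mechanisms.

**(b)** The function $\gamma^*$ is the pointwise largest $m$-stable noise function. In particular, $\gamma^*\ge\gamma_{DSub}$ for integer $m$. If $2\le m\le n-1$, this inequality is strict for all $m\le l\le K-m$.

**(c)** For integer $m$ and $\bar p=\frac1K\sum_ip_i$, the output is 1 with probability at most $A\bar p^{\,m}$, where
$$A=\frac{\binom Km}{\binom nm+\binom{n-1}m}\le2^{m-1}\exp\Big(\frac{m(m-1)}{4(n-m+1)}\Big).$$

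At $m=n$ the rule is the exact majority, so a larger allowance is never needed. The proof is in Appendix B.

**Interpretation.** Fix a margin $\eta\in(0,1)$, and let $m\to\infty$ with $m=o(K)$. By (c), our risk is at most $(1-\eta)^{m-o(m)}$. The majority of $k$ subsampled votes has risk $(1-\eta^2)^{k/2+o(k)}$, by the standard binomial tail estimate. To match our risk, subsampling with simple composition therefore needs an allowance of at least $(a(\eta)-o(1))m$, where
$$a(\eta)=\frac{2\log(1-\eta)}{\log(1-\eta^2)}\ge\frac2\eta .$$
The inequality follows from convexity of $-\log(1-x)$. The factor 2 of Jiang et al. is the limit of $a(\eta)$ as the votes become unanimous. At $\eta=0.1$ the factor is about 21.

**Intuition.** In the pure case, moving to an adjacent dataset harms the output 1 no more than keeping each 1-vote with probability $e^{-\epsilon}$. Such thinning multiplies $\mathbb E\binom Lm$ by exactly $e^{-m\epsilon}$. A response proportional to $\binom lm$ therefore uses the whole allowance at every count up to the threshold.

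## 5 Optimality of the Noise Function

In this section $m$ is an integer with $1\le m\le n-1$, and $0<p\le\frac12$. All proofs are in Appendix C. Our benchmark is
$$H(p)=\max_{p\le u\le1/2}\Big(\frac pu\Big)^mG(u)\ \ge\ \max\Big\{G(p),\ \tfrac12(2p)^m\Big\}.$$

**Theorem 5.1 (Lower Bound at Every Instance).** Fix $\epsilon>0$. Let $\mathcal A$ be any rule that is $(m\epsilon,\delta)$-DP for all i.i.d. $\epsilon$-DP mechanisms. Put $\kappa=\delta/(e^{m\epsilon}-1)$ and $p^+=\min(e^\epsilon p,\frac12)$. Then
$$R_{\mathcal A}(p^+)\ge H(p)-\kappa\qquad\text{and}\qquad R_{\mathcal A}(p)\ge e^{-m\epsilon}H(p)-\kappa .$$

The biases $p$ and $p^+$ can occur on adjacent datasets. If a rule satisfies the hypothesis with $\delta=0$ for every $\epsilon$, then letting $\epsilon\to0$ gives $R_{\mathcal A}\ge H$. So the amplification factor $a(\eta)$ is the best possible among such rules.

For the upper bounds, set
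$$B=\max_{0<u\le1/2}\frac{G(u)}{u^m},\qquad\rho=\frac AB,\qquad\mu=\frac{m\sqrt{n-m}}n .$$

**Theorem 5.2 (Optimal Competitive Ratio).**

**(a)** $R_{\gamma^*}(p)\le\rho H(p)$ for every $p$.

**(b)** $\displaystyle\max\{1,\mu/3\}\le\rho\le\min\Big\{\exp\Big(\frac{m(m-1)}{4(n-m+1)}\Big),\ 4+10\mu\Big\}$.

**(c)** Suppose a rule $\mathcal A$ is $m\epsilon$-DP for every $\epsilon>0$ and all independent $\epsilon$-DP mechanisms. Then $\sup_pR_{\mathcal A}(p)/H(p)\ge\rho$.

**Removing the Dependence on $\mu$.** The obstruction in (c) uses non-identical mechanisms with large $\epsilon$. Excluding either feature allows a constant ratio. If $\mu\le1000$, let $\gamma^\dagger=\gamma^*$. Otherwise put $t=n-1-\lfloor\sqrt{n-m}\rfloor$ and define
$$1-\gamma^\dagger(l)=1-\gamma^\dagger(K-l)=\frac{1000}\mu\Big(1-\gamma^*\big(\min(l,t)\big)\Big)\qquad(0\le l<n).$$

**Theorem 5.3 (Instance Optimality).** We have $\gamma^\dagger\ge\gamma^*$, and there is an absolute constant $C$ such that $R_{\gamma^\dagger}(p)\le C\,H(p)$ for all $K$, $m$ and $p$. Moreover, $\mathrm{DaRRM}_{\gamma^\dagger}$ is:

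**(a)** $m\epsilon$-DP for all independent $\epsilon$-DP mechanisms, if $0<\epsilon\le1$;

**(b)** $(m\epsilon,1-(1-\Delta)^m)$-DP for all i.i.d. $(\epsilon,\Delta)$-DP mechanisms, for every $\epsilon\ge0$ and $\Delta\in[0,1)$.

Hence, for $\Delta=\delta=0$ and $m\epsilon\le1$, the least possible risk at $p$ lies between $H(p)/e$ and $C\,H(p)$. One rule attains the upper bound for all $p$, even against competitors tuned to $p$. The proof gives $C=10005$, which we have not optimized. The role of $\gamma^\dagger$ is to show that $H$ has the right order, since it differs from $\gamma^*$ only for very large $K$.

**The Error Metric.** For small allowances, $\gamma^*$ is also nearly optimal for the error $\mathcal E$, including near $p=\frac12$.

**Corollary 5.4.** Suppose $\tau=m/\sqrt K+m\epsilon\le\frac18$ with $\epsilon>0$. If $\mathrm{DaRRM}_\gamma$ is $m\epsilon$-DP for all i.i.d. $\epsilon$-DP mechanisms, then $\mathcal E_\gamma(p)\ge(1-6\tau)\,\mathcal E_{\gamma^*}(p)$ for every $p$.

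## 6 Numerical Comparison

Jiang et al. use $K=11$ and $m=3$ in their image experiments. For these values, the table gives the probability of contradicting the majority, computed from the formulas.

| Minority votes | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| Subsampling $m$ votes | 0.055 | 0.152 | 0.279 | 0.424 |
| $\gamma_{DSub}$ | 0 | 0.061 | 0.197 | 0.392 |
| $\gamma^*$ | 0 | 0.033 | 0.133 | 0.333 |

The gap widens for larger ensembles. For $m=10$ and $p=0.3$, double subsampling has risk $0.0326$ for every $K\ge19$. Theorem 4.1(c) bounds our risk by $0.0052$ at $K=101$ and by $0.0032$ at $K=1001$. By Theorem 5.1, every $10\epsilon$-DP rule has risk at least $0.0030\,e^{-10\epsilon}$.

## 7 Conclusion

A closed-form noise function improves pointwise on double subsampling and is private for general independent mechanisms. On i.i.d. votes, the explicit function $H$ describes the optimal risk. Our instance-wise lower bounds concern i.i.d. votes only. Extending them to unequal $p_i$, and extending Corollary 5.4 to $m\gtrsim\sqrt K$, are not addressed here.

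## A Details of Section 3

### A.1 Proof of Lemma 3.2

Write $F(\mathbf p)=\mathbb E\,q(L)$ and set $q(-1)=0$. The function $F$ is nondecreasing in each coordinate, and $F(\mathbf 1-\mathbf p)=1-F(\mathbf p)$.

**Part I: Thinning.** We have $\partial_iF=\mathbb E[q(L-S_i+1)-q(L-S_i)]$, and $S_i$ is independent of $L-S_i$. This gives a form of the Margulis–Russo formula:
$$p_i\,\partial_iF(\mathbf p)=\mathbb E\big[S_i\,(q(L)-q(L-1))\big].\tag{3}$$
Summing over $i$ and using (2) gives $\sum_ip_i\partial_iF\le mF$ on $[0,1]^K$. Therefore $s^{-m}F(s\mathbf p)$ is nonincreasing in $s$, and
$$F(s\mathbf p)\ge s^mF(\mathbf p)\qquad(0<s\le1).\tag{4}$$

**Part II: Privacy.** As in Kairouz et al. (2015), we separate out a mass $\Delta$. Let $z_i=(p_i-\Delta)_+/(1-\Delta)\in[0,1]$. Since $p_i\le e^\epsilon p_i'+\Delta$,
$$p_i'\ge e^{-\epsilon}(1-\Delta)z_i,\qquad 1-p_i\ge1-\max(p_i,\Delta)=(1-\Delta)(1-z_i).$$
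Monotonicity, symmetry and (4) give
$$F(\mathbf p')\ge e^{-m\epsilon}(1-\Delta)^mF(\mathbf z),\qquad1-F(\mathbf p)\ge(1-\Delta)^m\big(1-F(\mathbf z)\big).$$
Hence $F(\mathbf p)\le e^{m\epsilon}F(\mathbf p')+1-(1-\Delta)^m$. For the output 0, apply the same argument to $\mathbf 1-\mathbf p$ and $\mathbf 1-\mathbf p'$. ∎

### A.2 Proof of Lemma 3.3

Suppose $l$ votes equal 1, and let $X_l$ count those in the subsample. Then $q(l)=\Pr[X_l\ge m]$, which is nondecreasing in $l$.

Change a uniformly random 1-vote to 0. The subsample's majority changes exactly when $X_l=m$ and the changed vote is in the subsample. Thus
$$l\big(q(l)-q(l-1)\big)=m\Pr[X_l=m]\le m\,q(l).$$
For $2\le m\le n-1$ we have $\Pr[X_n=m+1]>0$, so the inequality is strict at $l=n$. ∎

## B Details of Section 4: Proof of Theorem 4.1

Let $q^*$ be the response function of $\gamma^*$. By definition,
$$q^*(n-1)=\frac{n-m}{2n-m},\qquad q^*(l-1)=\Big(1-\frac ml\Big)_+q^*(l)\quad(1\le l\le n).\tag{5}$$
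For integer $m$, we have $\binom nm+\binom{n-1}m=\frac{2n-m}n\binom nm$. Call the reciprocal of this number $c$. The product telescopes to give $q^*(l)=c\binom lm$ for $l\le n$.

**Part (a).** By (5) and symmetry, $q^*$ is nondecreasing and satisfies (2) for $l\le n$. Since $m\ge1$, (5) also shows that $q^*(j)/j$ is nondecreasing for $1\le j\le n$ and that $q^*(n-1)\le(n-1)/K$. Hence
$$q^*(j)\le j/K\quad(j<n),\qquad q^*(l)\ge l/K\quad(l\ge n).\tag{6}$$
For $l>n$, put $j=K+1-l<n$. Then
$$l\big(q^*(l)-q^*(l-1)\big)=l\big(q^*(j)-q^*(j-1)\big)\le\frac{lm\,q^*(j)}j\le\frac{lm}K\le m\,q^*(l).$$
So $\gamma^*$ is $m$-stable, and Lemma 3.2 applies.

**Part (b).** The response function of any $m$-stable $\gamma$ satisfies $q(l-1)\ge(1-m/l)_+q(l)$. At $l=n$, using $q(n)=1-q(n-1)$, this says $q(n-1)\ge q^*(n-1)$. Downward induction with (5) gives $q(l)\ge q^*(l)$ for all $l<n$.

For $\gamma_{DSub}$ with $2\le m\le n-1$, the first inequality is strict by Lemma 3.3. Strictness passes from $l$ to $l-1$ whenever $l>m$. Symmetry covers $n\le l\le K-m$.

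**Part (c).** For $l>n$, (2) gives $q^*(l)\le\frac l{l-m}q^*(l-1)$. By induction, $q^*(l)\le c\binom lm$ for all $l$. Maclaurin's inequality then yields
$$\mathbb E\,q^*(L)\le c\sum_{|I|=m}\prod_{i\in I}p_i\le c\binom Km\bar p^{\,m}=A\bar p^{\,m}.$$
Finally, $\binom Km=\frac{2n-m}{2n}\binom{2n}m$, so
$$A=\frac{\binom{2n}m}{2\binom nm}=2^{m-1}\prod_{j=0}^{m-1}\Big(1+\frac j{2(n-j)}\Big)\le2^{m-1}\exp\Big(\frac{m(m-1)}{4(n-m+1)}\Big).\qquad∎$$

In particular, $A\le2^{m-1}e^{O(m^2/K)}$. Use the last display for $m\le n/2$, and $A\le2^K$ otherwise.

## C Details of Section 5

### C.1 Proof of Theorem 5.1

Let $P_u$ be the law of i.i.d. Bernoulli$(u)$ votes, and let $f(s)=\Pr[\mathcal A(s)=1]$. For $u\le\frac12$,
$$2R_{\mathcal A}(u)=\sum_s\big[f(s)P_u(s)+(1-f(s))P_{1-u}(s)\big]\ge\sum_s\min\{P_u(s),P_{1-u}(s)\}=2G(u).$$

We combine this with a group-privacy argument. Let $0<v\le u\le\min(e^\epsilon v,\frac12)$. Then $(1-v)/(1-u)\le u/v\le e^\epsilon$. So an $\epsilon$-DP mechanism can have biases $(u,v)$ on adjacent datasets, and likewise $(1-u,1-v)$. Averaging the two privacy inequalities gives $R_{\mathcal A}(u)\le e^{m\epsilon}R_{\mathcal A}(v)+\delta$, that is,
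$$R_{\mathcal A}(v)+\kappa\ge e^{-m\epsilon}\big(R_{\mathcal A}(u)+\kappa\big).\tag{7}$$

Now take $u\in[p,\frac12]$. If $u\le p^+$, then $R_{\mathcal A}(p^+)\ge G(p^+)\ge G(u)$. Otherwise $p^+=e^\epsilon p$, and we can pass from $p^+$ to $u$ with
$$\lceil\epsilon^{-1}\log(u/p^+)\rceil\le\epsilon^{-1}\log(u/p)$$
applications of (7). In both cases $R_{\mathcal A}(p^+)+\kappa\ge(p/u)^mG(u)$. Maximizing over $u$ proves the first claim. One more application of (7) proves the second. ∎

### C.2 Proof of Theorem 5.2

Since $m<n$, we have $G(u)/u^m\to0$ as $u\to0$. So $B$ is attained at some $u_0\in(0,\frac12]$, and $H(p)=Bp^m$ for $p\le u_0$.

**Part (a).** For $p\le u_0$, Theorem 4.1(c) gives $R_{\gamma^*}(p)\le Ap^m=\rho H(p)$.

For larger $p$, put $x=p/(1-p)\le1$. For $l<n$, the ratio
$$\frac{w_l(p)}{G(p)}=\frac{\binom Kl(1-x^{K-2l})}{\sum_{j\ge n}\binom Kjx^{j-l}}$$
is nonincreasing in $p$. By (1), so is $R_{\gamma^*}/G$. For $p\ge u_0$ we conclude that
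$$R_{\gamma^*}(p)\le\frac{R_{\gamma^*}(u_0)}{G(u_0)}\,G(p)\le\rho\,G(p)\le\rho H(p).$$

**Part (b).** From $G(u)\le R_{\gamma^*}(u)\le Au^m$ we get $\rho\ge1$. Taking $u=\frac12$ gives $B\ge2^{m-1}$, and the exponential bound follows from Theorem 4.1(c).

For the other two bounds we use the following fact (Bobkov and Chistyakov, 2015). If a real random variable $Y$ has a log-concave density $f_Y$, then
$$\tfrac1{12}\le\mathrm{Var}(Y)\,\|f_Y\|_\infty^2\le1.\tag{8}$$

Put $N=n-m$ and let $V\sim\mathrm{Beta}(N,n)$. The function $G$ is the distribution function of $\mathrm{Beta}(n,n)$; extend it by $G(u)=1$ for $u>1$. Comparing the two Beta densities gives
$$G(u)=Z\,\mathbb E\big[V^m\mathbf 1\{V\le u\}\big],\qquad Z=\frac{\binom Km}{\binom{n-1}m}=\frac{n+N}N\,A .$$

Let $Y=m\log V+W$, where $W$ is an independent standard exponential variable. The density of $\log V$ is proportional to $e^{Ny}(1-e^y)^{n-1}$ on $y<0$, which is log-concave. Convolution preserves log-concavity, so (8) applies to $Y$. Moreover,
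$$f_Y(m\log u)=\mathbb E\big[(V/u)^m\mathbf 1\{V\le u\}\big]=\frac{G(u)}{Zu^m}.$$
For $u\ge\frac12$ we have $G(u)/u^m\le2^m\le2B$. Therefore $B/Z\le\|f_Y\|_\infty\le2B/Z$.

The trigamma formula gives $\mathrm{Var}(\log V)=\sum_{j=N}^{N+n-1}j^{-2}\in[\frac1{2N},\frac2N]$. Hence $\frac{m^2}{2N}\le\mathrm{Var}(Y)\le1+\frac{2m^2}N$. Since $\rho=\frac N{n+N}\cdot\frac ZB$, (8) yields
$$\frac\mu3\le\frac N{n+N}\cdot\frac m{\sqrt{2N}}\le\rho\le\frac{2N}{n+N}\sqrt{12\Big(1+\frac{2m^2}N\Big)}\le4+10\mu .$$

**Part (c).** Symmetrize $\mathcal A$ by permuting the votes at random and, with probability $\frac12$, complementing both the votes and the output. This preserves the privacy hypothesis and the risk. The new rule outputs 1 with some probability $q(L)$, where $q(l)+q(K-l)=1$, and
$$R_{\mathcal A}(p)=\mathbb E\,q(\mathrm{Bin}(K,p)).$$
If $q(l)>0$ for some $l<m$, then $R_{\mathcal A}(p)/H(p)\to\infty$ as $p\to0$. So assume $q(l)=0$ for $l<m$.

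Let $\pi=e^\epsilon/(1+e^\epsilon)$. Take $r$ mechanisms with $(p_i,p_i')=(\pi,1-\pi)$, and let the others always output 0. Privacy requires
$$\mathbb E\,q(\mathrm{Bin}(r,\pi))\le e^{m\epsilon}\,\mathbb E\,q(\mathrm{Bin}(r,1-\pi)).$$
Letting $\epsilon\to\infty$ gives $q(r)\le\binom rmq(m)$. Adding the cases $r=n-1$ and $r=n$,
$$1\le\Big[\binom nm+\binom{n-1}m\Big]q(m).$$
Consequently $\lim_{p\to0}R_{\mathcal A}(p)/H(p)=\binom Kmq(m)/B\ge A/B=\rho$. ∎

### C.3 Proof of Theorem 5.3

If $\mu\le1000$, the theorem follows from Theorems 4.1 and 5.2. Assume $\mu>1000$, put $\theta=1000/\mu$, and let $q$ be the response function of $\gamma^\dagger$. It is nondecreasing.

**Roadmap.** The risk bound is immediate. Privacy is harder, because $q$ violates (2) at $l=n$. Lemma C.1 shows that this violation is offset, on average, by slack at the other counts. A reduction to corners then gives privacy.

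**Part I: Risk.** For $l<n$ we have $q(l)\le\theta q^*(l)$, so $\gamma^\dagger\ge\gamma^*$. By (1) and Theorem 5.2,
$$R_{\gamma^\dagger}\le G+\theta R_{\gamma^*}\le\big(1+\theta(4+10\mu)\big)H\le10005\,H.$$

**Part II: Stability on Average.** Set
$$N=n-m,\quad\sigma=\sqrt N,\quad d=\lfloor\sigma\rfloor,\quad x_0=N/n,\quad b=\theta q^*(t),\quad m'=m(1-5b).$$
Since $\mu=m\sigma/n$, we have $\sigma\ge\mu>1000$ and $m\ge\mu\sigma$. Also $t=n-1-d\ge\max(m,n/2)$. By (5),
$$mb=1000\,\sigma\,\frac n{n+N}\prod_{i=1}^d\frac{N-i}{n-i}.$$
The $i$th factor of the product lies between $x_0(1-i/N)$ and $x_0$. Furthermore, $\prod_{i\le d}(1-i/N)\ge1-\frac{d(d+1)}{2N}\ge\frac13$. Therefore
$$\tfrac{1000}6\,\sigma x_0^d\le mb\le1000\,\sigma x_0^d,\qquad x_0^d\le e^{-md/n}\le e^{1-\mu}.\tag{9}$$
In particular, $m'\ge m-\sigma/2\ge m/2$.

**Lemma C.1.** Let $a,r\ge0$ be integers with $a+r\le K$, and let $\Phi(u)=\mathbb E\,q(a+\mathrm{Bin}(r,u))$. Then $u\Phi'(u)\le m\Phi(u)$ for $0<u\le\frac34$.

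*Proof.* Let $J\sim\mathrm{Bin}(r,u)$, $L=a+J$, $\alpha_l=\Pr[L=l]$ and $\nu=n-a$. By (3), $m\Phi-u\Phi'=\mathbb E\,s(L)$, where
$$s(l)=m\,q(l)-(l-a)\big(q(l)-q(l-1)\big)\qquad(l\ge a).$$
We bound $s$ in four ranges.

- For $l\le t$, we have $s(l)\ge0$, because $q=\theta q^*$ there.
- For $t<l<n$, we have $s(l)=mb$.
- For $l=n$, we have $s(n)\ge m'-\nu$.
- For $l>n$, put $j=K+1-l$. The increment $q(l)-q(l-1)=q(j)-q(j-1)$ vanishes if $j>t$. Otherwise it is at most $mq(j)/j\le mb/t$. Since $q(l)\ge1-b$ and $K\le4t$, we get $s(l)\ge m'$.

It therefore suffices to prove
$$mb\sum_{k=1}^d\alpha_{n-k}\ \ge\ \nu\alpha_n-m'\Pr[L\ge n].\tag{10}$$
We may assume that the right side is positive, so $\alpha_n>0$. Define
$$h=\frac{\alpha_n}{\Pr[L\ge n]},\qquad\lambda=\nu h,\qquad v=\lambda-m'>0.$$
The right side of (10) equals $\alpha_n\nu v/\lambda$. Note that $n\ge\nu\ge\lambda>m/2>d$.

Put $\xi=u/(1-u)\le3$. Sum the identity $(j+1)\Pr[J=j+1]=\xi(r-j)\Pr[J=j]$ over $j\ge\nu$ and divide by $\Pr[J\ge\nu]$. This gives
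$$\lambda=\nu-\xi(r-\nu)+(1+\xi)\,\mathbb E[J-\nu\mid J\ge\nu].$$
The binomial law is log-concave, so $\Pr[J=j]/\Pr[J\ge j]$ is nondecreasing on its support. Hence
$$\mathbb E[J-\nu\mid J\ge\nu]\le\sum_{k\ge1}(1-h)^k\le\frac1h=\frac\nu\lambda\le\frac{2n}m=\frac{2\sigma}\mu .$$
It follows that $\nu-\xi(r-\nu)\ge\lambda-\sigma/2\ge m+v-\sigma$.

For $1\le k\le d$, using $m>5\sigma$, we now obtain
$$\frac{\alpha_{n-k+1}}{\alpha_{n-k}}=\frac{\xi(r-\nu+k)}{\nu-k+1}=1-\frac{\nu-\xi(r-\nu)-(1+\xi)k+1}{\nu-k+1}\le1-\frac{m+v-5\sigma}n=:x .$$
The ratios are positive, so $0<x<1$. Also $1-x\le\lambda/n$. Thus
$$\sum_{k=1}^d\alpha_{n-k}\ge\alpha_n\,\frac{x^{-d}-1}{1-x}\ge\frac{\alpha_n\nu}\lambda\,(x^{-d}-1).$$

It remains to show $mb(x^{-d}-1)\ge v$. We have
$$x=x_0\Big(1+\frac{5\sigma-v}N\Big)\le x_0e^{(5\sigma-v)/N},$$
so $x^{-d}\ge e^{-5}x_0^{-d}(1+vd/N)$. By (9), $e^{-5}x_0^{-d}\ge1$. Using (9) once more,
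$$mb\,(x^{-d}-1)\ge mb\,e^{-5}x_0^{-d}\,\frac{vd}N\ge\frac{1000}{6e^5}\cdot\frac d\sigma\cdot v\ge v,$$
because $6e^5<900$ and $d/\sigma>0.99$. This proves (10). ∎

**Part III: Non-identical Mechanisms.** Let $F(\mathbf p)=\mathbb E\,q(L)$ and $\pi=e^\epsilon/(1+e^\epsilon)$. Since $\epsilon\le1$, we have $\pi\le\frac34$. By symmetry it suffices to show $F(\mathbf p)-e^{m\epsilon}F(\mathbf p')\le0$.

By monotonicity we may replace $p_i$ with $\max(p_i,p_i')$. Each pair $(p_i,p_i')$ then lies in the triangle with corners $(0,0)$, $(1,1)$ and $(\pi,1-\pi)$. The expression is affine in each pair. As in Lemma 5.1 of Jiang et al. (2024), its maximum is attained with every pair at a corner.

Suppose $a$ pairs equal $(1,1)$ and $r$ pairs equal $(\pi,1-\pi)$. By Lemma C.1, $u^{-m}\Phi(u)$ is nonincreasing on $(0,\frac34]$. Hence $\Phi(\pi)\le e^{m\epsilon}\Phi(1-\pi)$, which proves (a).

**Part IV: I.i.d. Mechanisms.** Take $a=0$ and $r=K$, so that $\Phi(1-u)=1-\Phi(u)$. By (6), $q(l)\le l/K$ for $l<n$. Comparing with the response function $l/K$ in (1) gives $\Phi(u)\le u$ for $u\le\frac12$.

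For $\frac12<u<1$, Lemma C.1 applied at $1-u$ gives
$$u\Phi'(u)=u\Phi'(1-u)\le mu\,\frac{\Phi(1-u)}{1-u}\le mu\le m\Phi(u).$$
So $u\Phi'\le m\Phi$ on $(0,1)$, and (4) holds for vectors with equal coordinates. For i.i.d. mechanisms, Part II of Appendix A.1 uses only such vectors. This proves (b). ∎

### C.4 Proof of Corollary 5.4

For $l\ge n$ we have $p^l(1-p)^{K-l}\le(p(1-p))^{K/2}$. Summing over these $l$ gives
$$G(p)\le\tfrac12(1-\eta^2)^{K/2}.\tag{11}$$
Let $\eta_1=K^{-1/2}$ and $p_1=(1-\eta_1)/2$.

**Case 1: $\eta\ge\eta_1$.** Here $m\le K\eta/8$. Since $H(p)\ge\frac12(1-\eta)^m$, (11) gives
$$\frac{G(p)}{H(p)}\le(1-\eta^2)^{K/2-m}(1+\eta)^m\le e^{-K\eta^2/4}\le e^{-1/4}<\tfrac56 .$$
Hence $\rho H-G\ge H/6$ at $p$. Theorem 5.2(b) gives $\rho\le e^{2m^2/(3K)}\le1+m/\sqrt K$, so $\rho-e^{-m\epsilon}\le\tau$. By (1) and Theorems 5.1 and 5.2(a),
$$\mathcal E_\gamma\ge e^{-m\epsilon}H-G\ge(\rho H-G)-\tau H\ge(1-6\tau)(\rho H-G)\ge(1-6\tau)\,\mathcal E_{\gamma^*}.$$

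**Case 2: $\eta<\eta_1$.** For $l<n$,
$$w_l(p)=2^{-K}\binom Kl(1-\eta^2)^l\big[(1+\eta)^{K-2l}-(1-\eta)^{K-2l}\big].$$
The bracket is an odd polynomial in $\eta$ with nonnegative coefficients, and $(1-\eta_1^2)^l\ge\frac12$. Therefore $w_l(p)\le2(\eta/\eta_1)\,w_l(p_1)$.

By (1), $\frac12-R_\gamma=\frac12\sum_{l<n}\gamma(l)w_l$. Together with Theorem 5.1, this gives
$$\tfrac12-R_\gamma(p)\le\frac{2\eta}{\eta_1}\big(\tfrac12-R_\gamma(p_1)\big)\le\frac\eta{\eta_1}\big(1-e^{-m\epsilon}(1-\eta_1)^m\big)\le\frac{\tau\eta}{\eta_1}.$$
The function $G$ is convex on $[0,\frac12]$, because $G'(u)$ is proportional to $(u(1-u))^{n-1}$. With (11) we obtain
$$\tfrac12-G(p)\ge\frac\eta{\eta_1}\big(\tfrac12-G(p_1)\big)\ge\frac\eta{\eta_1}\cdot\frac{1-e^{-1/2}}2\ge\frac\eta{6\eta_1}.$$
Combining the last two displays, and using $R_{\gamma^*}\le\frac12$,
$$\mathcal E_\gamma(p)\ge(1-6\tau)\big(\tfrac12-G(p)\big)\ge(1-6\tau)\,\mathcal E_{\gamma^*}(p).\qquad∎$$
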